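# The sample complexity of worst-case identification in induced $\ell_p$ norms

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear system with an impulse response of length $N$ is to be identified from an output corrupted by an arbitrary disturbance of magnitude at most $\delta$. The required experiment length is known to be exponential in $N$ when the error is measured in the norm induced by $\ell_1$ or $\ell_\infty$ signals, and polynomial for the norm induced by $\ell_2$ signals. We determine its growth for every other $\ell_p$. With $\theta=|2/p-1|$, the shortest experiment that gives the uncertainty set its optimal worst-case diameter $2\delta$ has length $\exp(N^{\theta+o(1)})$. For a diameter $2K\delta$ with $K>1$, the logarithm of the minimal length has order $N^\theta/K^2$. It is asymptotic to $N^\theta/(2K^2)$ when $p\le 4/3$ or $p\ge4$, and this formula fails for $p$ near 2.

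**Keywords:** Worst-case identification; sample complexity; induced norms; Fourier multipliers; input design.

## 1. Introduction

Robust control needs a model together with a bound on its error in an induced norm. Worst-case identification supplies such bounds when only the magnitude of the measurement noise is known. For finite impulse response (FIR) systems of length $N$, its cost is well understood in two norms.

The first is the $\ell_1$ norm of the impulse response, which is the gain on $\ell_1$ and on $\ell_\infty$ signals. Here the Galois inputs of Mäkilä [12] make the diameter of the uncertainty set equal to $2\delta$, where $\delta$ is the noise bound. Poolla and Tikku [14] and Dahleh, Theodosopoulos and Tsitsiklis [4] showed that exponentially long inputs are unavoidable. The latter authors proved that a diameter $2K\delta$ takes $2^{N(f(1/K)+o(1))}$ samples, where $f(\alpha)=1-H((1-\alpha)/2)$ and $H$ is the binary entropy. The second is the $\mathcal H_\infty$ norm, the gain on $\ell_2$ signals, for which the sample complexity has order $N^2$ [9,10]. A review can be found in [8].

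The use of an induced norm is thus not enough to make identification expensive, and one may ask where the transition takes place. What is the sample complexity when the error is measured by its gain on $\ell_p$ signals? We have not found this question in the literature. The only upper bound we know of is the exponential one inherited from the $\ell_1$ norm. One obstacle is that no formula is available for the $\ell_p$ gain of a filter when $p\ne1,2,\infty$.

We show that the answer is a stretched exponential for every such $p$. Let $\theta=|2/p-1|$. Theorem 2.1 says that the diameter $2\delta$ is attained exactly with $\exp(N^{\theta+o(1)})$ samples, and that the exponent $\theta$ is optimal. Theorem 2.2 concerns a diameter $2K\delta$ with $K>1$. For $p\le4/3$ and $p\ge4$, it gives the minimal length as
$$\exp\Big((1+o(1))\frac{N^\theta}{2K^2}\Big).$$
For the remaining $p$, it determines the logarithm of the length within a factor $(\pi^2/8)(1+K^{-2})$, and shows that a factor approaching $\pi^2/8$ does appear as $p\to2$. Most of the work is in the upper bounds. Independent random signs, which attain the optimal exponent in [4], still need exponential length for every $p$, so different inputs are required.

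Several of our tools are borrowed. The lower bound through a plant with random signs, and the passage from one random block to a whole input through a finite net, follow [4]. The dual description of the gain by correlations underlies the work of Figà-Talamanca [5]. Lemma 2.1 is a form of Maurey's sampling method [13], and covering nets have been used to estimate operator norms in [2]. We also use dissociated sets [15], a refinement of Young's inequality [1], Hirschman's form of the three lines theorem [11], and a random partition based on minimum hashing [3]. The parameter $p$ appears in [16] in a different role: there the input is constrained in $\ell_p$, the noise is Gaussian, and the error is measured in $\mathcal H_\infty$.

## 2. Problem definition

We use the experiment model of [4]. Let $I=\{1,\dots,N\}$. A plant is a vector $h\in\mathbb R^I$, and an input of length $n$ is a vector $u\in U_n=[-1,1]^n$. Vectors are extended by zeros to sequences on $\mathbb Z$. We observe $y=h*u+d$, where $\|d\|_\infty\le\delta$. The uncertainty set is
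$$S(y,u)=\{g\in\mathbb R^I : \|y-g*u\|_\infty\le\delta\}.$$
Distances between plants are measured by the $\ell_p$ gain
$$\|h\|_{(p)}=\sup\{\|h*a\|_p : \|a\|_p\le1\},$$
which satisfies $\|h\|_p\le\|h\|_{(p)}\le\|h\|_1$.

Let $D_{N,p}(u)$ be the supremum, over all possible outputs, of the diameter of $S(y,u)$ in this norm. Half the difference of two points of $S(y,u)$ lies in the symmetric set $S(0,u)$. Hence
$$D_{N,p}(u)=2\delta\sup_{h\ne0}\frac{\|h\|_{(p)}}{\|u*h\|_\infty}.\tag{2.1}$$
Taking $h$ to be a unit pulse shows that $D_{N,p}(u)\ge2\delta$. For $K\ge1$ we define
$$n_p^*(N,K)=\min\{n : D_{N,p}(u)\le2K\delta\text{ for some }u\in U_n\}.$$

Fix $1<p<\infty$ with $p\ne2$. Let $q$ be the conjugate exponent and $\theta=|2/p-1|$. Duality and time reversal give $\|h\|_{(p)}=\|h\|_{(q)}$. In all proofs we therefore assume $1<p<2$, so that
$$\frac1p=\frac{1+\theta}2,\qquad \frac1q=\frac{1-\theta}2 .$$
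A sequence $b$ with at most $m$ nonzero entries then satisfies $\|b\|_2\le m^{\theta/2}\|b\|_q$. We take $N$ large throughout, and $\tilde O$ hides factors bounded by a fixed power of $\ln N$. We write $\hat g(\omega)=\sum_t g_te^{-i\omega t}$.

For finitely supported real sequences $a,b$, put $(a\star b)_t=\sum_ja_jb_{t+j}$. Then $\|a\star b\|_\infty\le\|a\|_p\|b\|_q$ and $\langle a\star b,h\rangle=\langle b,h*a\rangle$, so
$$\|h\|_{(p)}=\sup\{\langle a\star b,h\rangle : \|a\|_p=\|b\|_q=1\}.\tag{2.2}$$

Each sample of $u*h$ has the form $\langle w,h\rangle$, where $w\in[-1,1]^I$ is a reversed window of $u$. Fewer than $n+N$ of these windows are nonzero. Conversely, concatenating the reversed elements of a finite set $V\subset[-1,1]^I$ gives an input of length $N|V|$ with
$$\|u*h\|_\infty\ge\max_{w\in V}\langle w,h\rangle\quad\text{for all }h.\tag{2.3}$$

Our first result concerns exactly optimal identification.

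**Theorem 2.1.** *There is a constant $c=c(p)$ such that, for all large $N$,*
$$\tfrac12\exp(N^\theta/2)-N\le n_p^*(N,1)\le\exp\big(N^\theta(\ln N)^c\big).$$

We prove the lower bound for every $K\ge1$. Let $h$ have independent uniform signs as entries. Then $\|h\|_{(p)}\ge N^{1/p}$. If $D_{N,p}(u)\le2K\delta$, then for each such $h$ some window satisfies $|\langle w,h\rangle|\ge N^{1/p}/K$. By Hoeffding's inequality, a given window does so with probability at most $2\exp(-N^\theta/(2K^2))$. The union bound yields
$$n_p^*(N,K)\ge\tfrac12\exp\Big(\frac{N^\theta}{2K^2}\Big)-N.\tag{2.4}$$

The upper bound needs two lemmas. We say that $x$ has *mass at most $W$* on a set $J\subset\mathbb Z$ if there are random angles $\omega,\varphi$ with
$$x_t=W\,E\cos(\omega t+\varphi),\qquad t\in J.$$
A uniform phase gives the zero sequence, so this property is preserved when $W$ increases. Bounds on the mass add when sequences are added. By Fourier inversion and the Cauchy–Schwarz inequality, $a\star b$ has mass at most $\|a\|_2\|b\|_2$ on $\mathbb Z$.

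**Lemma 2.1.** *Let $J\subset[-N^2,N^2]$ be a nonempty set of integers, $\eta>0$ and $1\le W\le N$. There is a set $Z\subset\mathbb R^J$ with $\ln|Z|=O(W^2\ln^2N)$ such that every $x\in\mathbb R^J$ of mass at most $\eta W$ is a convex combination of points $z\in Z$ with $\|z-x\|_\infty\le\eta$.*

**Proof.** By scaling, take $\eta=1$. Let $z'$ be the average of $m=\lceil300W^2\ln N\rceil$ independent copies of $(W\cos(\omega t+\varphi))_{t\in J}$. Hoeffding's inequality gives
$$\Pr(\|z'-x\|_\infty>1/4)\le2|J|e^{-m/(32W^2)}\le N^{-6}.$$
Condition on the complementary event. This changes each coordinate of the mean by $O(N^{-5})$. Then round all $2m$ angles to multiples of $2\pi N^{-8}$, which changes each coordinate of $z'$ by $O(N^{-5})$.

The resulting random vector $z''$ takes values in a set of at most $N^{16m}$ points that does not depend on $x$. It satisfies $\|z''-x\|_\infty\le1/2$ and $\|x-Ez''\|_1\le1/2$. So $x-Ez''$ is a convex combination of the vectors $\pm e_t/2$, where $e_t$ is a coordinate vector. Let $Z$ consist of all sums of one of the $N^{16m}$ points and one of these vectors. □

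Approximation within a fixed tolerance can leave the cube at coordinates where $|x_t|$ is close to 1. The next lemma shows that these coordinates have an additive structure which permits a finer approximation at about the same cost. Put
$$\ell=\lceil2\log_2N\rceil,\qquad N'=(\ell+1)N,\qquad J=\{-N',\dots,N'\},$$
and write $(\Delta_\lambda x)_t=x_{t+\lambda}-x_t$.

Divide $\mathbb Z$ into consecutive intervals $B_m$ of $N'$ points, and let $B_m^*=B_{m-1}\cup B_m\cup B_{m+1}$. On $J$ we have $a\star b=\sum_m(a1_{B_m})\star(b1_{B_m^*})$. The mass of $a\star b$ on $J$ is therefore at most
$$(3N')^{\theta/2}\sum_m\|a1_{B_m}\|_2\,\|b1_{B_m^*}\|_q .\tag{2.5}$$

**Lemma 2.2.** *Let $x=a\star b$ with $\|a\|_p=\|b\|_q=1$, and let $0<\eta\le1$. Suppose that $G=\{t\in I:x_t\ge1-\eta\}$ is nonempty. There are $t_0\in I$ and a set $\Lambda$ of at most $\ell$ integers in $(-N,N)$ such that*
$$H=I\cap\Big\{t_0+\sum_{\lambda\in\Lambda}c_\lambda\lambda : c_\lambda\in\{-1,0,1\}\Big\}$$
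*has the following properties.*

(a) *$G\subset H$, and $1-x_t=O(\ell^2\eta)$ for all $t\in H$.*

(b) *If $|H|\ge1/\eta$, then $\Delta_\lambda\Delta_{\lambda'}x$ has mass $\tilde O(\eta N^{\theta/2})$ on $J$ for all $\lambda,\lambda'\in\Lambda\cup(-\Lambda)$.*

**Proof.** Choose $t_0\in G$, and let $\Lambda\subset G-t_0$ be a maximal set whose subsets have distinct sums. Then $2^{|\Lambda|}\le2|\Lambda|N+1$, so $|\Lambda|\le\ell$. By maximality, every element of $G-t_0$ is a combination of elements of $\Lambda$ with coefficients in $\{-1,0,1\}$. Thus $G\subset H$.

Define unit vectors of $\ell_2$ by $\alpha_j=\operatorname{sgn}(a_j)|a_j|^{p/2}$ and $\beta_j=\operatorname{sgn}(b_j)|b_j|^{q/2}$, and let
$$r(t)=\Big(\sum_j(\alpha_j-\beta_{t+j})^2\Big)^{1/2}.$$
For $A,B\ge0$, the refinement of Young's inequality in [1] states that
$$\tfrac1q(A^{p/2}-B^{q/2})^2\le\frac{A^p}p+\frac{B^q}q-AB\le\tfrac1p(A^{p/2}-B^{q/2})^2 .$$
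For entries of opposite signs, we use that $A^p/p+B^q/q+AB$ lies between $1/(2q)$ and $2$ times $(A^{p/2}+B^{q/2})^2$. Summing over the pairs $(a_j,b_{t+j})$ gives
$$\frac{r(t)^2}{2q}\le1-x_t\le2r(t)^2,\qquad t\in\mathbb Z.\tag{2.6}$$

For $\lambda\in\Lambda$, both $t_0$ and $t_0+\lambda$ lie in $G$. The triangle inequality gives
$$\|\Delta_{\pm\lambda}\alpha\|_2,\ \|\Delta_{\pm\lambda}\beta\|_2\le r(t_0)+r(t_0+\lambda)=O(\sqrt\eta).\tag{2.7}$$
Since $r(t\pm\lambda)\le r(t)+\|\Delta_\lambda\beta\|_2$, we get $r=O(\ell\sqrt\eta)$ on $H$. With (2.6), this proves (a).

For (b), let $s_m$ be the maximum of $\alpha_j^2$ on $B_m$, attained at $j_m$. For each $t\in H$,
$$\sum_ms_m\le2r(t)^2+2\sum_m\beta_{j_m+t}^2 .$$
An integer belongs to at most two of the sets $j_m+H$. Averaging over $t\in H$ therefore gives
$$\sum_ms_m\le O(\ell^2\eta)+4/|H|=O(\ell^2\eta).$$

Now $\Delta_\lambda\Delta_{\lambda'}x=(\Delta_{-\lambda}a)\star(\Delta_{\lambda'}b)$. From $|a_j|=|\alpha_j|^{1+\theta}$ we obtain, for $j\in B_m$,
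$$|(\Delta_{-\lambda}a)_j|\le2(s_{m-1}+s_m+s_{m+1})^{\theta/2}\,|(\Delta_{-\lambda}\alpha)_j|.$$
From $|b_j|=|\beta_j|^{2/q}$ and $2/q<1$ we obtain $|\Delta_{\lambda'}b|\le2|\Delta_{\lambda'}\beta|^{2/q}$ at every coordinate. By (2.7), $\|\Delta_{\lambda'}b\|_q=O(\eta^{1/q})$. Apply (2.5) to the pair $\Delta_{-\lambda}a,\Delta_{\lambda'}b$, and use Hölder's inequality with $\theta/2+1/2+1/q=1$. The mass is at most
$$\tilde O(N^{\theta/2})\Big(\sum_ms_m\Big)^{\theta/2}\|\Delta_{-\lambda}\alpha\|_2\,\|\Delta_{\lambda'}b\|_q=\tilde O(\eta N^{\theta/2}).\qquad\square$$

**Proof of the upper bound in Theorem 2.1.** By (2.1)–(2.3), it suffices to find $V\subset[-1,1]^I$ with $\ln|V|=\tilde O(N^\theta)$ whose convex hull contains $x|_I$ whenever $x=a\star b$ and $\|a\|_p=\|b\|_q=1$.

For $k=1,\dots,\ell$, apply Lemma 2.2 with $\eta=2^{-k}$ to $x$ and to $-x$. Call the resulting sets $H_k^+$ and $H_k^-$, taking a set to be empty when the corresponding $G$ is empty. The list of the $2\ell$ pairs $(t_0,\Lambda)$, with the empty cases marked, is the *type* of $x$. There are $\exp(\tilde O(1))$ types.

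Assign each $t\in I$ to a set $H_k^\pm$ that contains it, choosing $k$ as large as possible and breaking ties in favor of $+$. The unassigned points form one more class. This partitions $I$ into at most $2\ell+1$ classes, determined by the type. For each class $P$, we construct a set $V_P\subset[-1,1]^P$ that depends only on the type and satisfies
$$x|_P\in\operatorname{conv}V_P,\qquad\ln|V_P|=\tilde O(N^\theta).$$
The union over all types of the products $\prod_PV_P$ will then serve as $V$.

On the unassigned class, $|x_t|<1/2$. By (2.5), the inequality $\|\cdot\|_2\le\|\cdot\|_p$ and Hölder's inequality, $x$ has mass $\tilde O(N^{\theta/2})$ on $J$. Apply Lemma 2.1 with tolerance $1/2$, and keep the points of $Z$ that lie in the cube.

Next let $P$ be the class of $H=H_k^+$, and let $\eta=2^{-k}$. The class of $H_k^-$ is treated symmetrically. Suppose first that $|H|<1/\eta$. By Lemma 2.2(a), the entries of $((1-x_t)/2)_{t\in P}\in[0,1]^P$ have sum $O(\ell^2)$. For an integer $m$, the polytope $\{v\in[0,1]^P:\sum_t v_t\le m\}$ has integer vertices. We can thus take $V_P$ to be the set of sign vectors with $O(\ell^2)$ negative entries.

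Suppose finally that $|H|\ge1/\eta$. Then $k<\ell$. Since $P$ avoids $H_{k+1}^+$ and $H_{k+1}^-$, we have $|x_t|<1-\eta/2$ on $P$. For each $t\in P$, fix a representation $t=t_0+\lambda_1+\dots+\lambda_m$, depending only on the type, with $m\le\ell$ and $\lambda_i\in\Lambda\cup(-\Lambda)$. With $t_j=t_0+\lambda_1+\dots+\lambda_j$, telescoping twice gives
$$x_t=x_{t_0}+\sum_{i}(\Delta_{\lambda_i}x)_{t_0}+\sum_{j<i}(\Delta_{\lambda_j}\Delta_{\lambda_i}x)_{t_{j-1}}.\tag{2.8}$$
This expresses $x|_P$ as a fixed linear function of $O(\ell)$ numbers in $[-2,2]$ and $O(\ell^2)$ vectors in $\mathbb R^J$. Each coordinate is a sum of at most $\ell^2$ terms.

Put $\eta'=\eta/(2\ell^2)$. Each of the numbers is a convex combination of two neighboring multiples of $\eta'$. By Lemmas 2.2(b) and 2.1, each of the vectors is a convex combination of points within $\eta'$ of it, taken from a fixed set of cardinality $\exp(\tilde O(N^\theta))$. Make these choices independently and substitute them in (2.8). This writes $x|_P$ as a convex combination of points from a fixed set of cardinality $\exp(\tilde O(N^\theta))$. The points used are within $\eta/2$ of $x|_P$, so they lie in $[-1,1]^P$. Let $V_P$ be the part of the fixed set inside the cube. □

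Theorem 2.1 identifies the power of $N$ in the exponent but leaves a logarithmic gap. Once the diameter may exceed its optimum by any fixed factor, the gap can be removed. For $p\le4/3$ and $p\ge4$ we also find the constant.

**Theorem 2.2.** *Let $K>1$ be fixed, and put $R=N^\theta/(2K^2)$. More generally, $K$ may depend on $N$, provided that $K\ge K_0>1$ and that $R$ grows faster than every power of $\ln N$. As $N\to\infty$:*

(a) *If $p\le4/3$ or $p\ge4$, then $\ln n_p^*(N,K)=(1+o(1))R$.*

(b) *If $4/3<p<4$ and $p\ne2$, then*
$$(1-o(1))R\le\ln n_p^*(N,K)\le\Big(\frac{\pi^2}8(1+K^{-2})+o(1)\Big)R .$$

(c) *For every $c<\pi^2/8$ and every $p\ne2$ sufficiently close to 2, we have $\ln n_p^*(N,K)\ge cR$ for all large $N$.*

An input of independent uniform signs is far from these bounds. The plant $h=(1/N,\dots,1/N)$ has gain 1 for every $p$. By [4, Lemma 2.1(a)], such an input of length $n$ therefore achieves the diameter $2K\delta$ with probability at most $2(n+N)2^{-Nf(1/K)}$.

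The lower bounds in (a) and (b) follow from (2.4). For the upper bounds we construct a random window that has a sufficient chance of exciting any given plant. We begin with three preliminary lemmas, the first of which is a standard change of measure.

**Lemma 2.3.** *Let $w$ be a random vector in $[-1,1]^I$, and let $\varepsilon>0$. Let $\Phi\ge0$ be a random variable with $E\Phi=1$ and $E\Phi^{1+\varepsilon}\le e^{\varepsilon r}$. If $\|h\|_1\le N$, then*
$$\Pr\big(\langle w,h\rangle\ge E[\Phi\langle w,h\rangle]-1/N\big)\ge(3N^2)^{-1-1/\varepsilon}e^{-r}.$$

**Proof.** Call the event $\mathcal A$. The variable $\langle w,h\rangle-E[\Phi\langle w,h\rangle]+1/N$ is at most $3N$, is negative outside $\mathcal A$, and has mean $1/N$ under the weight $\Phi$. Hence $E[\Phi1_{\mathcal A}]\ge1/(3N^2)$. By Hölder's inequality, $E[\Phi1_{\mathcal A}]\le(e^r\Pr(\mathcal A))^{\varepsilon/(1+\varepsilon)}$. □

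**Lemma 2.4.** *For every finitely supported $a$, there is a probability measure $\rho$ on $[0,2\pi)$ such that every finitely supported $g$ satisfies*
$$\|g*a\|_p\le\|a\|_p\,\|g\|_1^\theta\Big(\int|\hat g|^2\,d\rho\Big)^{(1-\theta)/2}.$$

**Proof.** We use Hirschman's lemma ([11]; see also [7, Section 1.3]). It provides probability measures $P_0,P_1$ on $\mathbb R$, depending only on $\theta$, such that every $F$ that is analytic and bounded on the closed strip $0\le\operatorname{Re}s\le1$ satisfies
$$\ln|F(\theta)|\le(1-\theta)\int\ln|F(iv)|\,dP_0(v)+\theta\int\ln|F(1+iv)|\,dP_1(v).$$
We may assume $\|a\|_p=1$. Let $b$ be finitely supported with $\|b\|_q=1$. Keeping zero entries equal to zero, set
$$a_j(s)=\operatorname{sgn}(a_j)|a_j|^{p(1+s)/2},\qquad b_j(s)=\operatorname{sgn}(b_j)|b_j|^{q(1-s)/2},$$
and let $F(s)=\sum_jb_j(s)(g*a(s))_j$. Then $F(\theta)=\langle b,g*a\rangle$ and $|F(1+iv)|\le\|g\|_1$. Both $a(iv)$ and $b(iv)$ are unit vectors in $\ell_2$, so
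$$|F(iv)|^2\le\frac1{2\pi}\int|\hat g|^2\,|\widehat{a(iv)}|^2\,d\omega .$$
Let $\rho$ have density $(2\pi)^{-1}\int|\widehat{a(iv)}|^2dP_0(v)$. This is a probability measure that does not depend on $g$ or $b$. Apply Jensen's inequality to the integral over $P_0$, and take the supremum over $b$. □

The next lemma provides the waveforms from which the windows are assembled. For $0\le\zeta<1$, define
$$\kappa(\zeta)=\begin{cases}(1-\zeta^p)^{2/p},&\theta\ge1/2,\\ \frac8{\pi^2}(1-\zeta),&\theta<1/2,\end{cases}\qquad C=\begin{cases}1,&\theta\ge1/2,\\ \frac{\pi^2}8(1+K^{-2}),&\theta<1/2.\end{cases}$$
Then
$$(1-\sigma^p)^{2/p}\le C\,\kappa(\sigma/K),\qquad0\le\sigma\le1.\tag{2.9}$$
For $\theta\ge1/2$ this is immediate. For $\theta<1/2$, use $(1-\sigma^p)^{2/p}\le1-\sigma^2\le(1+K^{-2})(1-\sigma/K)$. The last inequality holds because $\sigma^2+K^{-2}\ge2\sigma/K\ge(1+K^{-2})\sigma/K$.

**Lemma 2.5.** *Let $a$ be finitely supported, let $T\subset\mathbb Z$ be finite and nonempty, and let $z\in\mathbb R^T$ satisfy $\zeta=\|z\|_\infty<1$. There is a random vector $w\in[-1,1]^T$ with mean $z$ such that, for all $g\in\mathbb R^T$,*
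$$\operatorname{Var}\langle w,g\rangle\ge\theta(1-\zeta)\|g\|_2^2,\tag{2.10}$$
$$\kappa(\zeta)\,\|g*a\|_p^2\le|T|^\theta\,\|a\|_p^2\,\operatorname{Var}\langle w,g\rangle.\tag{2.11}$$

**Proof.** Take $\rho$ from Lemma 2.4. It is enough to arrange that
$$\operatorname{Var}\langle w,g\rangle\ge\theta c_1\|g\|_2^2+(1-\theta)c_2\int|\hat g|^2d\rho,\tag{2.12}$$
with $c_1\ge1-\zeta$ and $c_1^\theta c_2^{1-\theta}\ge\kappa(\zeta)$. Then (2.10) is clear. The inequality between arithmetic and geometric means, Lemma 2.4 and $\|g\|_1^2\le|T|\,\|g\|_2^2$ give (2.11). Let $\omega$ have law $\rho$, and let $\varphi$ be an independent uniform angle.

Suppose that $\theta\ge1/2$. Put $A=\sqrt{2(1-\theta)}\,(1-\zeta)$, so that $A\le1-\zeta$. Given $\omega$ and $\varphi$, let the $w_t$ be independent signs with means $z_t+A\cos(\omega t+\varphi)$. Then $Ew=z$ and
$$\operatorname{Var}\langle w,g\rangle=\sum_t\Big(1-z_t^2-\frac{A^2}2\Big)g_t^2+\frac{A^2}2\int|\hat g|^2d\rho .$$
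So (2.12) holds with $c_1=(1-\zeta)(1+k\zeta)$ and $c_2=(1-\zeta)^2$, where $k=(2-\theta)/\theta\le3$. By Bernoulli's inequality,
$$c_1^\theta c_2^{1-\theta}=\big[(1-\zeta)(1+k\zeta)^{1/k}\big]^{2-\theta}\ge\big[(1-\zeta)(1+3\zeta)^{1/3}\big]^{2-\theta}.$$
The last bracket is at least $1-\zeta^{4/3}$. To see this, put $s=\zeta^{1/3}$ and $v=s^3/(1+s+s^2)\le s$. Then $(1-\zeta^{4/3})/(1-\zeta)=1+v$, and
$$(1+v)^3\le1+3v(1+s+s^2)=1+3\zeta .$$
Since $p\le4/3$ and $2-\theta\le1+\theta=2/p$, we conclude that $c_1^\theta c_2^{1-\theta}\ge(1-\zeta^p)^{2/p}$.

Suppose that $\theta<1/2$. Choose $w$ as follows:

- with probability $\theta$, independent signs with means $z_t$;
- with probability $(1-\theta)(1-\zeta)$, the square wave $w_t=\operatorname{sgn}\cos(\omega t+\varphi)$;
- with probability $(1-\theta)\zeta$, the vector $z/\zeta$.

Then $Ew=z$. As a function of $\varphi$, the square wave has first harmonic $(4/\pi)\cos(\omega t+\varphi)$. By Parseval's identity, the variance of $\langle w,g\rangle$ under the second option is at least $(8/\pi^2)\int|\hat g|^2d\rho$. The total variance is at least the average of the conditional variances. So (2.12) holds with $c_1=1-\zeta^2$ and $c_2=\kappa(\zeta)\le c_1$. □

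We now come to the main step of the proof.

**Lemma 2.6.** *Under the assumptions of Theorem 2.2, fix $0<\varepsilon<1/10$. For all large $N$, there is a random vector $w\in[-1,1]^I$ such that every $h$ with $\|h\|_{(p)}=1$ satisfies*
$$\Pr\big(\langle w,h\rangle\ge(1-4\varepsilon)/K\big)\ge e^{-(1+2\varepsilon)CR}.\tag{2.13}$$

**Proof.** We describe a family of $e^{o(R)}$ distributions that does not depend on $h$. For each $h$, one of them will give the event in (2.13) probability at least $e^{-(1+\varepsilon+o(1))CR}$. The uniform mixture of the family then proves the lemma.

All estimates are uniform in $h$, with constants depending on $p$, $K_0$ and $\varepsilon$. Note that $\|h\|_1\le N$, $1/N=o(1/K)$ and $\tilde O(1)=o(R)$. By Lemma 2.3, it suffices to find a member of the family and a weight $\Phi\ge0$ of mean 1 with
$$E[\Phi\langle w,h\rangle]\ge\frac{1-3\varepsilon-o(1)}K,\qquad\ln E\Phi^{1+\varepsilon}\le\varepsilon(1+\varepsilon+o(1))CR.\tag{2.14}$$

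*Localization.* Let $L=\lceil1/\varepsilon\rceil$, and let $\gamma$ be the gain of $h$ on sequences supported on $LN$ consecutive integers. The values of $h*a$ on $((m+1)N,(m+L)N]$ depend only on the values of $a$ on $(mN,(m+L)N]$. Summing over $m\in\mathbb Z$ gives
$$(L-1)\|h*a\|_p^p\le L\gamma^p\|a\|_p^p$$
for all $a$, so $\gamma\ge1-\varepsilon$. We can therefore choose $a$ supported on $[1,LN]$ and $b$ supported on $[1,(L+1)N]$ with
$$\|a\|_p=\|b\|_q=1,\qquad\langle a\star b,h\rangle\ge1-\varepsilon,\qquad\|b\|_2^2\le2(L+1)K^2R.\tag{2.15}$$

*Decomposition.* Put $\varepsilon_k=2^{-k(2-p)/4}$. Fix $k_0$ such that
$$\sum_{k\ge k_0}\varepsilon_k\le\varepsilon,\qquad8e^2(L+1)\varepsilon_{k_0}^2\le1 .$$
Let $k_1$ be the least integer for which $\tau=2^{-k_1}$ satisfies $\tau^{2-p}\le(\ln N)^{-5}$. Then $\tau\to0$ and $1/\tau=\tilde O(1)$. Split the entries of $a$ and $b$ by magnitude:
$$a=a'+\sum_{k_0\le k<k_1}a^{(k)}+a'',\qquad b=b'+b''.$$
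Here $a'$ contains the entries of magnitude above $2^{-k_0}$, $a^{(k)}$ those with magnitude in $(2^{-k-1},2^{-k}]$, and $a''$ those of magnitude at most $\tau$. The sequence $b'$ contains the entries of magnitude above $\tau^2$. Then
$$a\star b=v+a'\star b''+\sum_ka^{(k)}\star b'',\qquad\text{where } v=a''\star b+(a-a'')\star b'.\tag{2.16}$$
We distinguish two cases.

*Case 1: $\langle a^{(k)}\star b'',h\rangle>\varepsilon_k$ for some $k$.* Let $F$ be the support of $a^{(k)}$, and let $m=|F|\le2^{(k+1)p}\le\tau^{-p}$. Since $2^ka^{(k)}\in[-1,1]^F$, some $c\in\{-1,1\}^F$ satisfies $\langle c\star b'',h\rangle\ge2^k\varepsilon_k$.

Let $X_s$, $s\in\mathbb Z$, be independent variables that equal $1$ and $-1$ with probability $1/(2m)$ each, and equal 0 otherwise. Put $w_t=c_jX_{t+j}$ if $j$ is the only element of $F$ with $X_{t+j}\ne0$. If there is no such $j$, put $w_t=0$. The law of $w$ depends only on $(F,c)$, for which there are $\exp(\tilde O(1))$ possibilities. Define
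$$\nu=\frac{e\,m\,2^{-k}}{\varepsilon_kK},\qquad\Phi=\prod_s(1+\nu b''_sX_s).$$
We have $\nu\le4e\,2^{k(p-1)}/\varepsilon_k\le4e/\tau$. Hence $\nu|b''_s|\le4e\tau\le1$, and $\Phi\ge0$.

Under the weight $\Phi$, the $X_s$ remain independent, keep their probability of being zero, and have means $\nu b''_s/m$. Therefore
$$E[\Phi\langle w,h\rangle]=\frac\nu m\Big(1-\frac1m\Big)^{m-1}\langle c\star b'',h\rangle\ge\frac1K .$$
By (2.15),
$$\ln E\Phi^2\le\frac{\nu^2\|b\|_2^2}m\le8e^2(L+1)\varepsilon_k^2R\le R .$$
Hölder's inequality and $E\Phi=1$ give $E\Phi^{1+\varepsilon}\le(E\Phi^2)^\varepsilon$. Thus (2.14) holds.

*Case 2: there is no such $k$.* By (2.15) and (2.16),
$$\langle v+a'\star b'',h\rangle\ge1-2\varepsilon.\tag{2.17}$$
The mean of our window will account for $v$, and its fluctuations for $a'\star b''$.

We have $\|v\|_\infty\le\||a|\star|b|\|_\infty\le1$. Let $\sigma=\|a''\|_p$, and let $\mathcal E$ be the support of $(a-a'')\star b'$. Then $|\mathcal E|\le\tau^{-p-2q}=o(R)$, and $|v_t|\le\sigma$ for $t\notin\mathcal E$. Since $\|a''\|_2\le\tau^{1-p/2}$, $\|a\|_2\le1$ and $\|b'\|_2\le\tau^{-q}$, the sequence $v/K$ has mass at most
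$$W_0=\tau^{1-p/2}\sqrt{2(L+1)R}+\tau^{-q}.$$
Apply Lemma 2.1 on $I$ with $\eta=1/\ln N$ and $W=W_0\ln N$. It gives a set $Z$, independent of $h$, with $\ln|Z|=O(W_0^2\ln^4N)=o(R)$. Some $z\in Z$ satisfies
$$\max_{t\in I}|z_t-v_t/K|\le1/\ln N,\qquad\langle z,h\rangle\ge\langle v,h\rangle/K.\tag{2.18}$$
In particular, $\|z\|_\infty\le1/K_0+o(1)$ is bounded away from 1.

The sequence $a'$ has $O(1)$ nonzero entries. Round them toward zero to multiples of $1/N$, and call the result $\bar a$. There are $N^{O(1)}$ possibilities for $\bar a$, and
$$\|a'-\bar a\|_p=o(1),\qquad\|\bar a\|_p^p\le1-\sigma^p.\tag{2.19}$$

We next partition the time axis into small cells that are nearly invariant under the delays occurring in $\bar a$. Let $F$ be the support of $\bar a$, and put
$$Q=\Big\{\sum_{j\in F}m_jj : m_j\in\{0,\dots,2L-1\}\Big\}.$$
Then $|Q|=O(1)$. For $j\in F$, the set $Q$ is a union of progressions with difference $j$ and $2L$ terms, so $|Q\triangle(Q+j)|\le|Q|/L\le\varepsilon|Q|$.

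Give the integers independent labels, uniform on $[0,1]$. Put $t$ and $t'$ in the same cell if the smallest label on $t+Q$ and the smallest label on $t'+Q$ occur at the same integer. Every cell has at most $|Q|$ points. For $j\in F$ and any $t$, the probability that $t$ and $t+j$ share a cell is
$$\psi_j=\frac{|Q\cap(Q+j)|}{|Q\cup(Q+j)|}\ge1-\varepsilon.\tag{2.20}$$

Given the partition, consider each cell $B$ for which $T=B\cap I$ is nonempty. Draw $w|_T$ from the distribution of Lemma 2.5 for $\bar a$, $T$ and $z|_T$, independently for different cells. The law of $w$ depends only on $(z,\bar a)$, for which there are $e^{o(R)}$ possibilities.

To define the weight, condition on the partition. For each such cell, let $\Sigma_B$ be the covariance matrix of $w|_T$, and put
$$x^B=K^{-1}\big(\bar a\star(b''1_B)\big)\big|_T,\qquad g^B=\Sigma_B^{-1}x^B,\qquad\xi_B=\langle w-z,g^B\rangle .$$
By (2.10), the inverse exists and has norm $O(1)$. Since $|T|=O(1)$ and $\|x^B\|_\infty=O(\tau^2)$, we have $|\xi_B|=o(1)$ uniformly. Moreover, $E\xi_B=0$ and $E[\xi_Bw_t]=x^B_t$ for $t\in T$. Also,
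$$\operatorname{Var}\langle w,g^B\rangle=E\xi_B^2=\langle x^B,g^B\rangle\le K^{-1}\|b''1_B\|_q\,\|g^B*\bar a\|_p .$$
Combining this with (2.11), and writing $\zeta_B=\max_{t\in T}|z_t|$, we obtain
$$E\xi_B^2\le\frac{\|\bar a\|_p^2}{\kappa(\zeta_B)}\cdot\frac{|T|^\theta\,\|b''1_B\|_q^2}{K^2}.\tag{2.21}$$

If $T$ avoids $\mathcal E$, then $\zeta_B\le\sigma/K+o(1)$. The function $\kappa$ is decreasing, positive and continuous on $[0,1)$, and $\sigma/K\le1/K_0$. So (2.9) and (2.19) bound the first factor in (2.21) by $(1+o(1))C$. The cells that meet $\mathcal E$ contribute at most $|\mathcal E|=o(R)$ to $\sum_BE\xi_B^2$. Since $\theta+2/q=1$, Hölder's inequality gives
$$\sum_B|B\cap I|^\theta\,\|b''1_B\|_q^2\le N^\theta .$$
Hence $\sum_BE\xi_B^2\le(2+o(1))CR$ for every partition.

Let $\Phi=\prod_B(1+\xi_B)$, which is positive and has mean 1. By independence and Taylor's formula,
$$\ln E\Phi^{1+\varepsilon}\le\frac{\varepsilon(1+\varepsilon)}2(1+o(1))\sum_BE\xi_B^2\le\varepsilon(1+\varepsilon+o(1))CR .$$
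This bound is uniform, so it also holds without conditioning on the partition.

Given the partition, $E[\Phi w_t]=z_t+x_t^B$, where $B$ is the cell of $t$. Averaging over the partition gives
$$E[\Phi w]=z+K^{-1}(\psi\bar a)\star b''\quad\text{on }I,$$
where $(\psi\bar a)_j=\psi_j\bar a_j$. By (2.19) and (2.20), $\|a'-\psi\bar a\|_p\le\varepsilon+o(1)$. Since $\|h\|_{(p)}=1$, replacing $a'$ by $\psi\bar a$ changes the left side of (2.17) by at most $\varepsilon+o(1)$. Together with (2.18), this gives the first inequality in (2.14). □

We can now finish parts (a) and (b) of Theorem 2.2. The set $\{h:\|h\|_{(p)}=1\}$ lies in $[-1,1]^I$. Divide this cube into $(2N^2)^N$ cubes of side $N^{-2}$, and select a point of the set in each small cube that meets it. Let $V$ consist of
$$M=\lceil N^2e^{(1+2\varepsilon)CR}\rceil$$
independent copies of the window from Lemma 2.6. The probability that some selected $h$ has $\max_{w\in V}\langle w,h\rangle<(1-4\varepsilon)/K$ is at most $(2N^2)^Ne^{-N^2}<1$. Fix a $V$ for which this does not happen.

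Every plant of gain 1 is within $1/N$ of a selected one in $\ell_1$. The input in (2.3) therefore satisfies $\|u*h\|_\infty\ge(1-5\varepsilon)\|h\|_{(p)}/K$ for all $h$. By (2.1),
$$\ln n_p^*\big(N,K/(1-5\varepsilon)\big)\le\ln(NM)\le(1+3\varepsilon)CR .$$
Apply this with $(1-5\varepsilon)K$ in place of $K$, taking $\varepsilon$ small enough that $(1-5\varepsilon)K_0>1$. The substitution multiplies $CR$ by at most $(1-5\varepsilon)^{-4}$. Since $\varepsilon$ can be arbitrarily small, parts (a) and (b) follow.

For part (c) we use a random plant with a narrow pass band. Let $A\ge3$ be an integer and $\omega_0=2\pi/A$. Put $g_j=(2/A)e^{i\omega_0j}$ for $0\le j<A$, and
$$\mu_A=\max_\varphi\frac2A\sum_{j=0}^{A-1}|\cos(\omega_0j+\varphi)| .$$
Then $\mu_A\to4/\pi$ as $A\to\infty$. Also $\hat g(\omega_0)=2$ and $\hat g(-\omega_0)=0$. If $a$ is a long segment of $(\cos\omega_0t)_t$, it follows that $\|g*a\|_2^2/\|a\|_2^2$ is close to 2. Let $\gamma_p$ be the $L_p$ norm of a standard normal variable, and put
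$$c_p=\frac{\gamma_p^2\,\|g*a\|_2^2}{\mu_A^2\,\|a\|_p^2}.$$
Given $c<\pi^2/8$, we can fix $A$ and $a$ so that this expression exceeds $c$ at $p=2$. By continuity, $c_p>c$ for all $p$ close to 2.

Let $X_s,X_s'$, $1\le s\le N-A+1$, be independent standard normal variables, and let
$$h=(\operatorname{Re}g)*X+(\operatorname{Im}g)*X'.$$
This plant is supported on $I$. Apart from $O(1)$ terms at its ends, $h*a$ is a stationary, finitely dependent Gaussian sequence with variance $\|g*a\|_2^2$. By the law of large numbers, with probability tending to 1,
$$\|h\|_{(p)}^2\ge\frac{\|h*a\|_p^2}{\|a\|_p^2}\ge(c_p-o(1))\,\mu_A^2N^{2/p}.$$
For any $w\in[-1,1]^I$, the variable $\langle w,h\rangle$ is centered Gaussian with variance
$$\sum_{s=1}^{N-A+1}\Big|\sum_jg_jw_{s+j}\Big|^2\le N\mu_A^2 .$$
So for any $u\in U_n$, with probability at least $1/2$,
$$\|u*h\|_\infty^2\le2N\mu_A^2\ln(4(n+N)).$$
Some $h$ satisfies both estimates. If $D_{N,p}(u)\le2K\delta$, then (2.1) forces $\ln(4(n+N))\ge(c_p-o(1))R$. Since $\ln N=o(R)$, this proves (c) and completes the proof of Theorem 2.2. □

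## 3. Conclusions

The polynomial cost of $\mathcal H_\infty$ identification is exceptional among the induced $\ell_p$ norms, and so is the fully exponential cost of $\ell_1$ identification. For every other $p$, the logarithm of the required experiment length grows as $N^{|2/p-1|+o(1)}$, even if the diameter must be exactly optimal. For $K>1$ and $p\le4/3$ or $p\ge4$, a plant with random signs is asymptotically the hardest to identify, and the logarithm is asymptotic to $N^{|2/p-1|}/(2K^2)$. Near $p=2$, narrow-band plants are harder. The extra factor $\pi^2/8$ is the ratio of the power of a square wave to that of its fundamental, familiar from the design of binary test signals [6].

We have not determined the exact constant for $4/3<p<4$, nor whether the logarithmic factor in Theorem 2.1 is needed.
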